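# Deciding What Descriptive Generalisations Have in Common

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite sample can have many descriptive terminal-free E-patterns. The words on which all of them agree form its superpattern hull, which contains every morphic image of a sample word, and sometimes more. We ask whether one can decide if it contains more, and whether one can decide if given patterns are descriptive of a common language. Both problems turn out to be decidable. To this end, we show that emptiness is decidable for arbitrary Boolean combinations of terminal-free E-pattern languages. More generally, one can decide whether an existential formula over word equations implies a positive formula, provided that two letters of the alphabet occur in neither formula. With only one such letter, this problem is undecidable. Our algorithms rest on the decidability of the first-order theory of concatenation on words of bounded width.

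*Keywords:* Descriptive patterns, Descriptive generalisation, Pattern languages, Word equations, Decidability

## 1. Introduction

In the model of descriptive generalisation of Freydenberger and Reidenbach [5], a learner has to find a pattern whose language is minimal among the pattern languages containing the target. Such a *descriptive* pattern need not be unique. Among terminal-free E-patterns, the sample $\{a^2,a^3\}$ already has ten, with pairwise incomparable languages.

Two closures of a sample $S$ are introduced in [5] as technical tools. The first, $\text{V-Hull}(S)$, consists of the morphic images of the words of $S$, and hence of everything that can be concluded from one example at a time. The second, the *superpattern hull* $\text{S-Hull}(S)$, consists of the words generated by every pattern that is consistent with $S$. The second can be larger than the first: every pattern that generates $a^2$ and $a^3$ also generates $a^5$.

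This suggests two questions which, as far as we know, have not been raised.

1. Can one decide whether the two hulls of a sample coincide, that is, whether the examples jointly imply no more than they do separately?
2. Can one decide whether given patterns *compete*, that is, whether they are all descriptive of one language?

We answer both affirmatively (Theorem 14 and Corollary 20). Both questions lead to inclusions
$$L(\alpha_1)\cap\dots\cap L(\alpha_k)\subseteq L(\beta_1)\cup\dots\cup L(\beta_l),$$
and we show that these are decidable for terminal-free E-pattern languages. Our main technical result (Theorem 11) covers every implication from an existential to a positive formula over word equations, as long as the formulas leave two letters unused.

The closest earlier results are the following. Jiang et al. [10] settle the case $k=l=1$, and Ohlebusch and Ukkonen [16] extend it to patterns with terminals if two letters are unused. Their proofs test one generic word. An intersection, however, is defined by word equations, which can have infinitely many essentially different solutions. On the logical side, the existential theory of concatenation is decidable by Makanin's theorem [12], and so is the positive theory over an infinite alphabet (Vazhenin and Rozenblat [21]). Neither result covers implications from one fragment to the other. Havlena et al. [6] decide one particular negated existential condition, negated containment, under regular constraints, which we do not consider. Several neighbouring problems are undecidable: the positive $\forall\exists$-theory with constants for all letters (Durnev [3]), inclusion for patterns with terminals [4], and inclusion for terminal-free nonerasing patterns (Saarela [20]).

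Our proofs combine several known ideas. Plandowski and Rytter [17] observe that every factor of a minimal solution of a word equation occurs at a boundary between variables. We parse words at local extrema, an idea due to Mehlhorn et al. [13] and related to the recompression of Jeż [8]. Christiansen et al. [2] bound the number of distinct blocks in such parsings, and our Lemma 6 is a variant of their argument. Our contribution is to use the parsing as a numeration system in which an automaton can verify concatenation, so that negation and quantifier alternation become available. Hieronymi et al. [7] use Ostrowski numeration in a comparable way for Sturmian words.

Sections 2 and 3 contain definitions and examples. Section 4 proves the result on word equations and shows that two unused letters are necessary. Section 5 answers the two questions.

## 2. Definitions

Throughout, $\Sigma$ is a finite alphabet with $|\Sigma|\ge2$, and $\Omega\supset\Sigma$ is a countably infinite, totally ordered alphabet. The set $X$ of variables is infinite and disjoint from $\Omega$. The empty word is $\lambda$. For an interval $I$ of positions of a word $w$, the corresponding factor is $w[I]$. A *run* is a maximal factor consisting of one repeated letter. A *boundary* in $w$ is a factorisation $w=w'w''$. An occurrence of a factor *crosses* it if it contains the last position of $w'$ and the first position of $w''$.

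Unless stated otherwise, a *pattern* is a string $\alpha\in X^+$. For an alphabet $A$, let $L_A(\alpha)$ be the set of images of $\alpha$ under morphisms $X^*\to A^*$, which may be erasing. We write $L(\alpha)$ for $L_\Sigma(\alpha)$. A pattern $\delta$ is *descriptive* of $L\subseteq\Sigma^*$ if $L\subseteq L(\delta)$ and no pattern $\gamma$ satisfies $L\subseteq L(\gamma)\subsetneq L(\delta)$.

A *sample* is a finite nonempty set $S\subseteq\Sigma^+$. Following [5], let $\text{Super}(S)$ be the set of patterns $\alpha$ with $S\subseteq L(\alpha)$, and let
$$\text{S-Hull}(S):=\bigcap_{\alpha\in\text{Super}(S)}L(\alpha),\qquad \text{V-Hull}(S):=\bigcup_{w\in S}L(\nu(w)),$$
where $\nu$ renames letters injectively as variables. Clearly, $\text{V-Hull}(S)\subseteq\text{S-Hull}(S)$.

*Formulas* are first-order formulas whose atoms are equations between strings of variables and letters. The letters in a formula are its *constants*. A formula is *positive* if it uses only $\wedge,\vee,\exists,\forall$. It is *existential* if it consists of existential quantifiers followed by a quantifier-free formula, which may contain negations.

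A *system* is a finite conjunction of equations and negated equations. Its *length* is the total number of symbols on their sides. Given a solution, the images of the sides are its *solution words*. The *boundaries of the solution* are the boundaries between the images of consecutive symbols of a side. A solution of a system of length $n$ has at most $n$ boundaries.

## 3. Basic Results on the Two Hulls

Inclusion between two pattern languages has a simple characterisation.

**Theorem 1** (Jiang et al. [10]). *For patterns $\alpha,\beta$, we have $L(\alpha)\subseteq L(\beta)$ if and only if $\alpha$ is a morphic image of $\beta$.*

The next fact is implicit in [9] and in the proof of Proposition 5 of [5].

**Proposition 2.** *For every sample $S$, one can compute finitely many patterns whose languages have the intersection $\text{S-Hull}(S)$. This set is also the intersection of the languages of all descriptive patterns of $S$.*

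*Proof.* Given $\alpha\in\text{Super}(S)$, fix for each $w\in S$ a morphism that maps $\alpha$ to $w$. Delete from $\alpha$ the variables that all these morphisms erase. The resulting pattern belongs to $\text{Super}(S)$, generates a subset of $L(\alpha)$, and has length at most $\sum_{w\in S}|w|$. Up to renaming, there are finitely many patterns in $\text{Super}(S)$ within this length bound. The minimal languages among theirs are exactly the languages of the descriptive patterns. ∎

The difference between the hulls is not confined to powers.

**Example 3.** Let $S:=\{a^2b^2,a^3b^3\}$ and $w:=a^2(ba^2)^3=(a^2b)^3a^2$. Since $|w|=11$, we have $w\notin\text{V-Hull}(S)$.

Let $\alpha\in\text{Super}(S)$. If some variable occurs once in $\alpha$, then $L(\alpha)=\Sigma^*$. Otherwise, the letters $a$ and $b$ of $a^2b^2$ come from variables $p$ and $q$ that occur twice each, with every $p$ before every $q$. Likewise, $a^3b^3$ yields variables $p'$ and $q'$ that occur three times each. Either every $p$ precedes every $q'$, or every $p'$ precedes every $q$. So $\alpha$ can be mapped to $x_1^2x_2^3$ or to $x_1^3x_2^2$, and hence to $w$. Thus $w\in\text{S-Hull}(S)$.

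Conversely, the hulls can coincide although no sample word is an image of another.

**Example 4.** Let $S:=\{(a^2b^3)^2,(a^3b^2)^2\}$, $\alpha:=x_1^2x_2^3$ and $\beta:=x_3^3x_4^2$. Both $x_1^2$ and $\alpha^2\beta^2$ belong to $\text{Super}(S)$. Every $w\in\text{S-Hull}(S)$ therefore has the form $w=t^2=u^2v^2$ with $u\in L(\alpha)$ and $v\in L(\beta)$.

If $u$ or $v$ is empty, then $w\in\text{V-Hull}(S)$. Otherwise, we use the theorem of Lyndon and Schützenberger [11] that $t^2=u^2v^2$ forces $t,u,v$ to be powers of one word $z$. Then $t=z^n$ with $n\ge2$, so $t\in L(\alpha)$ and $w\in L(\alpha^2)$. Thus the hulls are equal.

## 4. Implications between Word Equations

We first introduce a complexity measure for words and show that concatenation has a decidable theory when this measure is bounded. We then prove that a false implication always has a counterexample of bounded complexity.

### 4.1. The Width of a Word

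Let $u=u_1\cdots u_N$ be a word over a totally ordered alphabet $A$. An index $j$ with $2\le j\le N-1$ is a *cut* of $u$ if
$$u_{j-1}\le u_j>u_{j+1}.$$
No two cuts are consecutive integers. A word without cuts consists of a strictly decreasing part followed by a nondecreasing part. If it has at most $k$ different letters, it therefore has at most $2k$ runs.

Split $u$ after each cut. The first piece is the *head*, the last is the *tail*, and the others are the *blocks*. If $u$ has no cut, its head is $u$, its tail is $\lambda$, and it has no blocks. No piece has a cut.

Let $\partial u$ be the sequence of blocks, read as a word over the alphabet $A^+$. We order this alphabet lexicographically, so that $\partial$ can be iterated. Since $|\partial u|\le|u|/2$, the word $\partial^iu$ is eventually empty. The *width* $\operatorname{wd}(u)$ is the largest number of different letters in any of the words $\partial^iu$ with $i\ge1$.

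**Lemma 5.** *Let $u,v$ be words and let $i\ge0$.*

*(a) Each position of $\partial^iu$ can be assigned a nonempty interval of positions of $u$, its* support, *with the following property. For every interval $I$, the positions whose support lies in $I$ are consecutive and spell $\partial^i(u[I])$.*

*(b) We have $\partial^i(uv)=\partial^iu\cdot\kappa_i\cdot\partial^iv$ for a word $\kappa_i$ with $|\kappa_i|\le4$.*

*In particular, factors of $u$ have width at most $\operatorname{wd}(u)$, and $\operatorname{wd}(uv)\le\operatorname{wd}(u)+\operatorname{wd}(v)+4$.*

*Proof.* (a) For $i=0$, every position is its own support. Let $z=\partial^iu$. A block of $z$ between consecutive cuts $j<j'$ is a block of $z[J]$ exactly if $[j-1,j'+1]\subseteq J$, and all blocks of $z[J]$ arise in this way. Define its support as the smallest interval containing the supports of the positions $j-1,\dots,j'+1$. The claim follows by induction.

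(b) Start with $\kappa_0=\lambda$, and suppose that $z=p\kappa q$ with $|\kappa|\le4$. The cuts of $z$ up to $|p|-1$ are those of $p$, and the cuts from $|p\kappa|+2$ onwards are those of $q$. At most six indices lie in between, and at most three of them are cuts. Hence $\partial z=\partial p\cdot\kappa'\cdot\partial q$ with $|\kappa'|\le4$. ∎

The next lemma supplies the width bounds for solutions of equations.

**Lemma 6.** *Let $T$ and $Z$ be finite families of words, and choose $K$ boundaries in the words of $T$. Suppose that every factor of length at least two of a word of $T$ has an occurrence crossing a chosen boundary or is a factor of a word of $Z$. Then every word of $T$ has width at most $4K+\sum_{z\in Z}\operatorname{wd}(z)$.*

*Proof.* Fix $i\ge1$ and $t\in T$, and let $d$ be a letter of $\partial^it$. Choose a shortest factor $f$ of $t$ such that $d$ occurs in $\partial^if$. Then $|f|\ge2$. If $f$ is a factor of some $z\in Z$, then $d$ occurs in $\partial^iz$.

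Otherwise, $f=s[I]$ for some $s\in T$, where $I$ crosses a chosen boundary $s=s's''$. Some position of $\partial^is$ carries $d$ and has its support in $I$. By Lemma 5(a) and the minimality of $f$, this support equals $I$. The number of positions whose support crosses this boundary is $|\partial^is|-|\partial^is'|-|\partial^is''|\le4$. Hence each boundary accounts for at most four letters $d$. ∎

### 4.2. Concatenation on Words of Bounded Width

For a finite $\Delta\subset\Omega$, let $W_k(\Delta)$ be the set of words over $\Delta$ of width at most $k$.

**Theorem 7.** *Let a finite ordered alphabet $\Delta$ and a sentence with constants in $\Delta$ be given, where each quantifier is restricted to some set $W_k(\Delta)$. It is decidable whether the sentence is true.*

*Proof.* By Lemma 5, intermediate products have computably bounded width. After introducing variables for them, we may assume that all atoms have the form $xy=z$ or $x=a$ with $a\in\Delta\cup\{\lambda\}$. Let $k$ be at least $|\Delta|$ and at least every width bound in the sentence.

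*Automata.* We use finite automata that read sequences of vectors of natural numbers and whose transitions are labelled with formulas of Presburger arithmetic (cf. Bès [1]). Call a set of eventually zero sequences *recognisable* if such an automaton accepts exactly those finite sequences that belong to the set after padding with zeros.

Recognisable sets are effectively closed under Boolean operations, by the product and subset constructions over the Boolean combinations of the labels. They are also effectively closed under projection. For this, quantify the removed coordinates existentially in each label, and make a state accepting if reading zeros can lead from it to an accepting state. Emptiness is decidable because Presburger arithmetic is. It therefore suffices to encode words so that the quantifier ranges and the atoms are effectively recognisable.

Call a word over $\{1,\dots,k\}$ *simple* if it has at most $2k$ runs. We store it as its run-length encoding, padded with zeros to $4k$ numbers. For a product of a fixed number of simple words, the statement "the $j$-th letter is $a$" is Presburger definable. Hence so are equality and lexicographic comparison of such products, their cuts, and their factors of length two.

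*Codes.* Let $u\in W_k(\Delta)$. Name the letters of $\Delta$ by $1,2,\dots$ in increasing order. For each $i\ge1$, do the same with the letters occurring in $\partial^iu$. Let $u_i$ now denote $\partial^iu$ written in these names.

The $i$-th vector of the *code* of $u$ lists the head $\ell_i$ and the tail $r_i$ of $u_i$, followed by words $b_{i,1},\dots,b_{i,k}$. These are the different blocks of $u_i$ in increasing order, padded with empty words. All listed words are simple. For the morphism $\phi_i\colon j\mapsto b_{i,j}$, we have
$$u_i=\ell_i\,\phi_i(u_{i+1})\,r_i. \tag{1}$$
The code is eventually zero and determines $u$. Atoms $x=a$ describe single codes and are thus recognisable.

**Claim 1.** *For $k'\le k$, the set of codes of the words in $W_{k'}(\Delta)$ is recognisable.*

*Proof (Claim 1).* Every eventually zero sequence of lists of simple words defines words $u_i$ through (1). It is the code of a word in $W_{k'}(\Delta)$ if and only if $u_0$ uses only the names $1,\dots,|\Delta|$ and the following hold for every $i$.

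(i) The letters of $u_{i+1}$ are $1,\dots,m$ for some $m\le k'$. Moreover, $b_{i,1}<\dots<b_{i,m}$, and $b_{i,j}=\lambda$ for $j>m$.

(ii) Either $u_{i+1}=r_i=\lambda$ and $\ell_i$ has no cut, or the following holds. For any two consecutive members $p,p'$ of the list formed by $\ell_i$, the images of the successive letters of $u_{i+1}$, and $r_i$, the word $pp'$ has exactly one cut, namely $|p|$.

In the second case of (ii), all members except possibly the last have length at least two. Any three consecutive letters thus lie within two consecutive members. So (ii) says exactly that (1) splits $u_i$ at its cuts.

Let the *profile* of a word be its set of factors of length two after adding end markers. Conditions (i) and (ii) depend only on the $i$-th vector and the profile of $u_{i+1}$. If they hold, the same data determine the profile of $u_i$. These dependencies are Presburger definable.

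We use profiles as states and check the dependencies in the transitions. The initial states are the profiles over $\{1,\dots,|\Delta|\}$, and the accepting state is the profile of $\lambda$. By backward induction, the states of an accepting run are the true profiles. ∎ (Claim 1)

**Claim 2.** *The set of triples of codes of words $u,v,w\in W_k(\Delta)$ with $uv=w$ is recognisable.*

*Proof (Claim 2).* By Claim 1, we may assume that the input consists of three codes. We distinguish their entries by superscripts. Before the $i$-th step, the state consists of partial maps $f_i,g_i$ on $\{1,\dots,k\}$ and a word $\kappa_i$ over this set with $|\kappa_i|\le4$. Initially, both maps are the identity and $\kappa_0=\lambda$. A state is accepting if its word is empty. A transition checks the following.

(a) The map $f_{i+1}$ is defined exactly for the $j$ with $b^u_{i,j}\ne\lambda$, and $b^w_{i,f_{i+1}(j)}=f_i(b^u_{i,j})$. The same holds for $g$ and $v$.

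(b) If $b^u_{i,1}\ne\lambda$, then $\ell^w_i=f_i(\ell^u_i)$. If $b^v_{i,1}\ne\lambda$, then $r^w_i=g_i(r^v_i)$.

(c) $\ell^w_i\,\phi^w_i(\kappa_{i+1})\,r^w_i=f_i(\ell^u_ir^u_i)\,\kappa_i\,g_i(\ell^v_ir^v_i)$.

The intended invariant is
$$w_i=f_i(u_i)\,\kappa_i\,g_i(v_i). \tag{2}$$
Assume (a) and (b), and assume (2) for $i+1$. Put $U:=f_i(\phi^u_i(u_{i+1}))$ and $V:=g_i(\phi^v_i(v_{i+1}))$. Then (2) for $i$ reads
$$\ell^w_i\,U\,\phi^w_i(\kappa_{i+1})\,V\,r^w_i=f_i(\ell^u_i)\,U\,f_i(r^u_i)\,\kappa_i\,g_i(\ell^v_i)\,V\,g_i(r^v_i).$$
If $U\neq\lambda$, then by (b) it follows the same prefix on both sides and can be removed. The same applies to $V$ at the other end. Hence, under these assumptions, (2) for $i$ is equivalent to (c).

At the end of an accepting run, both sides of (2) are empty. Backward induction then gives $w=uv$.

Conversely, let $w=uv$. Take $\kappa_i$ from Lemma 5(b), and let $f_i$ and $g_i$ translate the names used for $\partial^iu$ and $\partial^iv$ into those used for $\partial^iw$. Then (2) and (a) hold. If $u_i$ has a block, its first cut is the first cut of $w_i$, and symmetrically for $v_i$. This gives (b), and (c) follows. ∎ (Claim 2)

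The theorem now follows by induction on the sentence. ∎

### 4.3. Deciding Implications

Let $\Gamma\subseteq\Sigma$, and let $\Psi(\bar x)$ be a positive formula with constants in $\Gamma$. By adding dummy quantifiers and trivial equations, we write it as
$$\forall y_1\exists z_1\cdots\forall y_s\exists z_s\,(E_1\vee\dots\vee E_t),$$
where each $E_j$ is a system of equations in which all variables occur. Let $n$ bound the lengths of the $E_j$.

Let $\bar u$ be a tuple of words over $\Omega$, and let $c_1,\dots,c_s$ be distinct letters that occur neither in $\Gamma$ nor in $\bar u$. A *generic solution* for $\bar u$ is a solution of some $E_j$ over $\Omega$ in which $\bar x=\bar u$, $y_i=c_i$, and the value of $z_i$ contains none of $c_{i+1},\dots,c_s$. Its existence does not depend on the choice of the $c_i$.

The following lemma adapts the generic word arguments of Merzlyakov [14], Vazhenin and Rozenblat [21], and Jiang et al. [10].

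**Lemma 8.**

*(a) $\Psi(\bar u)$ holds in $\Omega^*$ if and only if $\bar u$ has a generic solution.*

*(b) Let $A\in\{\Sigma,\Omega\}$, and let $h\colon\Omega^*\to A^*$ be a morphism fixing $\Gamma$. If $\Psi(\bar u)$ holds in $\Omega^*$, then $\Psi(h(\bar u))$ holds in $A^*$.*

*(c) Let $|\Sigma\setminus\Gamma|\ge2$, and let $\Delta\supseteq\Gamma$ be a finite subset of $\Omega$. There is an injective morphism $\tau\colon\Delta^*\to\Sigma^*$ fixing $\Gamma$ such that, whenever $\Psi(\tau(\bar u))$ holds in $\Sigma^*$, $\Psi(\bar u)$ holds in $\Omega^*$.*

*Proof.* If $\Psi(\bar u)$ holds in $\Omega^*$, choose each $y_i$ as a letter that has not appeared so far. This produces a generic solution.

Conversely, take a generic solution and a morphism $h$ as in (b). Given values of $y_1,\dots,y_i$ in $A^*$, transform the generic value of $z_i$ by substituting them for $c_1,\dots,c_i$ and applying $h$ to all other letters. These answers show that $\Psi(h(\bar u))$ holds in $A^*$. This proves (a) and (b).

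For (c), let $a,b\in\Sigma\setminus\Gamma$ be distinct. A *segment* is a word $ab^ma$ with $m\ge1$. For $d\in\Delta\setminus\Gamma$, let $\tau(d)$ be a product of $n+1$ segments, where no segment is used twice overall. Then $\tau$ is injective.

Suppose that $\Psi(\tau(\bar u))$ holds in $\Sigma^*$, and take $c_1,\dots,c_s\notin\Delta$. Successively choose $y_i$ as a product $\tau(c_i)$ of $n+1$ new segments, each longer than the values of $z_1,\dots,z_{i-1}$. We obtain a solution of some $E_j$. A boundary is crossed by at most one occurrence of a segment, since such an occurrence is determined by the run of $b$ at the boundary. For every $d\in(\Delta\setminus\Gamma)\cup\{c_1,\dots,c_s\}$, we can therefore select a segment of $\tau(d)$ that has no occurrence crossing a boundary of the solution.

Define $\pi(v)$ by scanning $v$, copying the letters of $\Gamma$, writing $d$ wherever the segment selected for $d$ begins, and writing nothing elsewhere. The map $\pi$ respects concatenation at all boundaries of the solution, and $\pi(\tau(v))=v$ for all $v$. Applying $\pi$ to all values thus gives a solution with $\bar x=\bar u$ and $y_i=c_i$. It is generic by the choice of the segment lengths. ∎

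We now bound the widths on both sides of an implication, by arguments in the manner of [17].

**Lemma 9.** *If $\bar u=(u_1,\dots,u_m)$ has a generic solution, then it has one that uses only letters of $\Gamma$, letters of $\bar u$ and the $c_i$, and whose values have width at most $4n+\sum_j\operatorname{wd}(u_j)$.*

*Proof.* Take a generic solution of minimal total length. It contains no other letters, as these could be erased. Suppose that a factor $f$ of a solution word, with $|f|\ge2$, is not a factor of any $u_j$ and has no occurrence crossing a boundary. Delete from every value all positions at which $f$ begins. This operation respects concatenation at the boundaries and changes neither the $u_j$ nor single letters. It yields a shorter generic solution, a contradiction. Now apply Lemma 6. ∎

Call a solution of a system *reduced* if every factor of length at least two of a solution word has an occurrence crossing a boundary of the solution.

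**Lemma 10.** *Consider a system of length at most $n$ with constants in $\Gamma$. Every solution over $\Omega$ is the image of a reduced solution under a morphism fixing $\Gamma$. A reduced solution uses at most $2n$ letters, and its values have width at most $4n$.*

*Proof.* Suppose that a factor $f$ violates the condition. Scan every value from left to right and replace the occurrences of $f$ greedily by a new letter. Since no occurrence crosses a boundary, the solution words are transformed by the same rule, so the equations remain true. The old solution is a morphic image of the new one, so the negated equations remain true as well. The total length decreases, and iteration gives a reduced solution.

In a reduced solution, every factor of length two occurs across a boundary. Hence every letter is the first or last letter of the image of some symbol. The width bound follows from Lemma 6. ∎

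We can now prove the main result of this section.

**Theorem 11.** *Given $\Sigma$, an existential formula $\Phi(\bar x)$ and a positive formula $\Psi(\bar x)$ with constants in $\Sigma$, such that two letters of $\Sigma$ occur in neither formula, it is decidable whether*
$$\forall\bar x\,\bigl(\Phi(\bar x)\rightarrow\Psi(\bar x)\bigr)$$
*holds in $\Sigma^*$. It holds in $\Sigma^*$ if and only if it holds in $\Omega^*$.*

*Proof.* Let $\Gamma$ be the set of constants of both formulas. A counterexample in $\Sigma^*$ is also one in $\Omega^*$, by Lemma 8(b) for a morphism $\Omega^*\to\Sigma^*$ fixing $\Sigma$. Conversely, take a counterexample in $\Omega^*$ together with its witnesses for $\Phi$, and apply the morphism $\tau$ of Lemma 8(c). Since $\tau$ is injective, $\Phi$ remains true, and by the lemma $\Psi$ remains false. So we may work in $\Omega^*$.

Write $\Phi$ as a disjunction of existentially quantified systems, each containing all variables of $\bar x=(x_1,\dots,x_m)$. Let $n$ bound the lengths of these systems and of the $E_j$. Let $\Delta$ consist of $\Gamma$ and $2n$ further letters, and fix $c_1,\dots,c_s\notin\Delta$.

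By Lemmas 10 and 8(b), if there is a counterexample, then there is one that comes from a reduced solution of a system of $\Phi$. Renaming letters preserves reducedness, so all values of this solution can be taken in $W_{4n}(\Delta)$. For a tuple $\bar u$ over $W_{4n}(\Delta)$, Lemmas 8(a) and 9 show that $\Psi(\bar u)$ holds exactly if there is a generic solution with values in $W_{4n(m+1)}(\Delta\cup\{c_1,\dots,c_s\})$.

The absence of a letter $c$ from a word $z$ is expressed by $\neg\exists p\,\exists q\,(z=pcq)$, where $p$ and $q$ have the same width bound as $z$. Thus the existence of a counterexample is expressed by a sentence to which Theorem 7 applies. ∎

Negated equations cannot be admitted in $\Psi$, since the theorem would then cover the undecidable inclusion problem for terminal-free nonerasing patterns [20]. The condition on the alphabet cannot be weakened either.

**Proposition 12.** *Let $c\in\Sigma$. It is undecidable whether $\forall x\,\forall e\,\Psi(x,e)$ holds in $\Sigma^*$, for existential positive formulas $\Psi$ in which $c$ does not occur.*

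*Proof.* Consider a two-counter machine with states $1,\dots,s$ that starts in state $1$ with empty counters. It is undecidable whether it reaches state $s$ [15]. We construct $\Psi$ as a disjunction that has a counterexample exactly if it does.

Fix $a\in\Sigma\setminus\{c\}$. The first disjuncts state that $e$ is empty, that $e$ contains a letter of $\Sigma\setminus\{c\}$, or that $x$ contains a letter of $\Sigma\setminus\{a,c\}$. A counterexample then has $e=c^N$ with $N\ge1$ and $axa=ac^{n_1}a\cdots ac^{n_m}a$. We call the numbers $t_i:=n_i/N$ its *entries*.

An existential positive formula can select consecutive entries, using $axa=y\,av_1a\cdots av_ja\,y'$ and $v_ie=ev_i$. It can also express non-strict linear inequalities between entries. For instance, $\exists z\,(vz=v'ee)$ expresses $t\le t'+2$. By adding disjuncts, we can therefore force a counterexample to have $m\ge3$ and to satisfy positive Boolean combinations of *strict* linear inequalities. Writing $t\sim j$ for $|t-3j|<\frac12$, we impose these conditions:

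1. Any two entries differ by less than $1$ or by more than $2$.
2. We have $t_1\sim1$, $t_2\sim s+1$, $t_3\sim s+1$ and $t_{m-2}\sim s$.
3. Any six consecutive entries $p,t,u,p',t',u'$ satisfy $p>3s+1$ or describe a transition.

To describe a transition from $q$ to $q'$ means that $p\sim q$, $p'\sim q'$, $t'>3s+1$, $u'>3s+1$, and that the tests and updates of the transition hold in the following sense. The first counter is zero if $t\sim s+1$, and nonzero if $t>3s+5$. It is unchanged if $|t'-t|<1$, incremented if $2<t'-t<4$, and decremented if $2<t-t'<4$. The second counter is treated likewise, with $u$ and $u'$.

A computation reaching $s$ gives a counterexample: encode each configuration $(q,k_1,k_2)$ by the entries $3q$, $3(s+1+k_1)$, $3(s+1+k_2)$.

Conversely, take a counterexample. By condition 1, differing by less than $1$ is an equivalence relation on its entries. Number the classes by consecutive integers in increasing order, giving the class of $t_2$ the number $0$. Entries whose difference lies strictly between $2$ and $4$ belong to neighbouring classes. Entries $t\sim s+1$ belong to class $0$, and entries above $3s+5$ belong to positive classes. By induction, the successive complete triples of entries form a computation, with class numbers as counter values. The entry $t_{m-2}$ belongs to a complete triple and is less than $3s+1$, so it encodes the state of that triple. Hence the machine reaches $s$. ∎

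## 5. Competing Descriptive Patterns

The first question of Section 1 is now easy to answer. The second requires more work, because descriptiveness refers to infinitely many smaller patterns.

### 5.1. Comparing the Hulls

**Theorem 13.** *It is decidable whether a given Boolean combination of terminal-free E-pattern languages is empty. The answer is the same over $\Omega$ and over every $\Sigma$ with $|\Sigma|\ge2$. Decidability extends to patterns with terminals if two letters of $\Sigma$ occur in none of the patterns.*

*Proof.* By passing to disjunctive normal form, it suffices to decide inclusions $\bigcap_iL(\alpha_i)\subseteq\bigcup_jL(\beta_j)$. Apply Theorem 11 to $\bigwedge_i\exists\bar y\,(x=\alpha_i)$ and $\bigvee_j\exists\bar z\,(x=\beta_j)$. If the union has no members and some terminal $a$ occurs, use $a=\lambda$ as the conclusion. If it has no members and no terminal occurs, then $\lambda$ refutes the inclusion. ∎

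**Theorem 14.** *It is decidable whether a given sample $S$ satisfies $\text{S-Hull}(S)=\text{V-Hull}(S)$. If it does not, a word in the difference can be computed.*

*Proof.* By Proposition 2, the difference is a computable Boolean combination of pattern languages. Apply Theorem 13. If the difference is nonempty, exhaustive search finds an element. ∎

### 5.2. Marks and Certificates

A pattern is *succinct* if no shorter pattern generates the same language. By Theorem 1, an equivalent succinct pattern can be computed for every pattern. In this subsection, $\delta$ is succinct.

A morphism $\phi$, defined on the variables of $\delta$, *marks* the variable $x$ if some symbol occurs exactly once in $\phi(x)$ and in no $\phi(y)$ with $y\neq x$. If $\psi\circ\phi$ marks $x$, then so does $\phi$. A word $w\in L_\Omega(\delta)$ *certifies* $x$ if every morphism that maps $\delta$ to $w$ marks $x$. These conditions come from Reidenbach's characterisation of telltales [19]. The next three statements are essentially his argument, which we include for completeness.

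**Lemma 15.** *Let $\phi(\delta)$ be a pattern. Then $L(\phi(\delta))=L(\delta)$ if and only if $\phi$ marks every variable of $\delta$.*

*Proof.* If every variable is marked, map one marking symbol back to each variable and erase all other symbols. This maps $\phi(\delta)$ to $\delta$.

Conversely, Theorem 1 gives $\psi$ with $\psi(\phi(\delta))=\delta$. If $\psi\circ\phi$ erased a variable, deleting that variable from $\delta$ would give a shorter equivalent pattern. So $\psi\circ\phi$ is nonerasing, and hence it is the identity on the variables of $\delta$. It therefore marks all of them, and so does $\phi$. ∎

**Lemma 16.** *Let $L\subseteq L(\delta)$. Then $\delta$ is not descriptive of $L$ if and only if there are a variable $x$ of $\delta$ and finitely many morphisms $\phi_1,\dots,\phi_t$, none of which marks $x$, such that every word of $L$ is a morphic image of some $\phi_j(\delta)$. In this case, one morphism suffices.*

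*Proof.* The *only if* direction, with one morphism, follows from Theorem 1 and Lemma 15. For the converse, add the morphism $\phi_0\colon y\mapsto yy$, and rename so that the images of $\phi_0,\dots,\phi_t$ use disjoint sets of variables. The morphism $\phi(y):=\phi_0(y)\cdots\phi_t(y)$ does not mark $x$, and each $\phi_j(\delta)$ is an image of $\phi(\delta)$. Hence $L\subseteq L(\phi(\delta))\subsetneq L(\delta)$. ∎

**Corollary 17.** *The pattern $\delta$ is descriptive of a sample $S\subseteq L(\delta)$ if and only if each of its variables is certified by a word of $S$.*

*Proof.* If no word of $S$ certifies $x$, apply Lemma 16 with one morphism for each word. If $w$ certifies $x$ and $w=\psi(\phi(\delta))$, then $\phi$ marks $x$, so the condition of Lemma 16 fails for $x$. ∎

For infinite languages, this argument could produce infinitely many morphisms. The following lemma prevents this for the words that we need to consider.

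**Lemma 18.** *For every $K$, there is a bound $B$, depending only on $K$ and $|\delta|$, with the following property. Let $\sigma$ be a morphism into $\Omega^*$ that does not mark $x$. Suppose that $w=\sigma(\delta)$ has at most $K$ boundaries such that every factor of length at least two has an occurrence crossing one of them. Then $\sigma=\psi\circ\phi$, where $\phi$ does not mark $x$ and $|\phi(\delta)|\le B$.*

*Proof.* In this proof, *bounded* means bounded in terms of $K$ and $|\delta|$. Let $P$ be the disjoint union of the sets of positions of the words $\sigma(y)$, with one copy for each variable $y$ of $\delta$. Every position of $w$ corresponds to a position in $P$. An interval of $P$ consists of consecutive positions of a single $\sigma(y)$. An *exchange* is an involution of $P$ that swaps, by translation, two disjoint intervals spelling the same word, and fixes everything else.

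**Claim.** *There is a bounded number of exchanges such that each position of $\sigma(x)$ is moved by one of them.*

*Proof (Claim).* Call a position in $P$ *special* if it corresponds to a position of $w$ next to one of the given boundaries. Then $\sigma(x)$ splits into at most $2K$ special positions and at most $2K+1$ intervals without special positions. Any single position of $\sigma(x)$ can be moved by an exchange, since $\sigma$ does not mark $x$.

Let $I$ be one of the intervals, with $|I|\ge2$. Its word has an occurrence $J$ in $w$ that crosses a given boundary. The factorisation of $w$ according to $\delta$ splits $J$ into at most $|\delta|$ nonempty parts, which correspond to intervals $I'_1,I'_2,\dots$ of $P$. Split $I$ into intervals $I_1,I_2,\dots$ of the same lengths. Then $I_j$ and $I'_j$ spell the same word. Moreover, $I_j\neq I'_j$: otherwise $J$ would be the copy of $I$ in an occurrence of $\sigma(x)$, and $I$ would contain a special position.

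If $I_j$ and $I'_j$ are disjoint, they define an exchange. Otherwise, their union $H$ spells a word with a period $d$ such that $2d<|H|$. Let $D$ be the largest multiple of $d$ with $2D\le|H|$. Then $|H|<4D$, so the prefix and the suffix of length $2D$ cover $H$. Both are squares, and swapping their halves gives two exchanges that together move every position of $H$. ∎ (Claim)

Let $t_1,\dots,t_m$ be these exchanges. For $p\in P$, put $g(p):=t_j(p)$ for the least $j$ with $t_j(p)\ne p$, and put $g(p):=p$ if there is no such $j$. Along $p,g(p),g^2(p),\dots$, the index $j$ never increases. When it repeats, a cycle of length two has been reached. Hence $g^m(p)$ lies on a cycle of length at most two.

Consider the equivalence relation generated by the pairs $(p,g(p))$. Equivalent positions are linked by a product of at most $2m+1$ exchanges, so the classes have bounded size. Every class that meets $\sigma(x)$ has at least two elements.

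Call a position a *start* if it is the first position of some $\sigma(y)$, is the first position of an interval swapped by some $t_j$, or immediately follows such an interval. If $p$ is not a start, then $g(p)=g(p-1)+1$. Let $Q$ be the union of all classes that contain a start or the image of a start under some $t_j$. The size of $Q$ is bounded. Split the words $\sigma(y)$ into *pieces*, each beginning at a position of $Q$.

We show that the pieces at $p\in Q$ and at $g(p)$ spell the same word. We may assume that $g(p)=t_j(p)\ne p$. Let the piece at $p$ have length $\ell$. It lies in an interval $I$ swapped by $t_j$. For $0<i<\ell$, we have $g(p)+i=g(p+i)\notin Q$. So the piece at $p$ is a prefix of the piece at $g(p)$. It remains to see that the latter ends after $\ell$ letters.

- If $p+\ell-1$ is the last position of $I$, then $g(p)+\ell$ is a start or does not exist.
- Otherwise, $p+\ell\in I\cap Q$ and $g(p)+\ell=t_j(p+\ell)$. If $p+\ell$ is a start, this position lies in $Q$ by definition. If not, it equals $g(p+\ell)$ and again lies in $Q$.

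Thus pieces at equivalent positions spell the same word. Define $\phi(y)$ by replacing each piece of $\sigma(y)$ with a variable that names the class of its first position, and let $\psi$ map this variable back to the piece. Then $\sigma=\psi\circ\phi$, the morphism $\phi$ does not mark $x$, and $|\phi(\delta)|\le|\delta|\,|Q|$. ∎

### 5.3. Deciding Competition

**Theorem 19.** *Given patterns $\delta,\alpha_1,\dots,\alpha_k$, it is decidable whether $\delta$ is descriptive of $\bigcap_iL(\alpha_i)$. If $\delta$ is succinct and $L(\delta)$ contains this intersection, then $\delta$ is descriptive of it if and only if every variable of $\delta$ is certified by a word of $\bigcap_iL_\Omega(\alpha_i)$.*

*Proof.* Write $M_A:=\bigcap_iL_A(\alpha_i)$. We may assume that $\delta$ is succinct. By Theorem 13, we can test whether $M_\Sigma\subseteq L(\delta)$. Assume that this holds; then also $M_\Omega\subseteq L_\Omega(\delta)$.

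Consider the system $z=\alpha_1,\dots,z=\alpha_k$, with the variables renamed apart, and let $n$ be its length. Call the values of $z$ in its reduced solutions *reduced words*. They belong to $M_\Omega$, and by Lemma 10 every word of $M_\Omega$ is an image of a reduced word. All solution words of a solution are equal, so every reduced word satisfies the boundary condition of Lemma 18 with $K=n$.

Suppose that $\delta$ is not descriptive of $M_\Sigma$. Then $M_\Sigma\subseteq L(\phi(\delta))$, where $\phi$ fails to mark some variable $x$. By Theorem 13, $M_\Omega\subseteq L_\Omega(\phi(\delta))$. So no word of $M_\Omega$ certifies $x$.

Conversely, suppose that no word of $M_\Omega$ certifies $x$. By Lemma 18, every reduced word is an image of some $\phi(\delta)$, where $\phi$ does not mark $x$ and $|\phi(\delta)|\le B$. The same then holds for every word of $M_\Sigma$. Up to renaming, there are finitely many such $\phi$. By Lemma 16, $\delta$ is not descriptive of $M_\Sigma$.

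It remains to decide whether a word of $M_\Omega$ certifies $x$. If an image of a reduced word certifies $x$, then so does the reduced word. Hence it suffices to consider words $w\in W_{4n}(\Delta)$ for one alphabet $\Delta$ of size $2n$. The statement that $w$ belongs to $M_\Delta$ and certifies $x$ is first-order expressible with quantifiers over factors of $w$. These have width at most $4n$, so Theorem 7 applies. ∎

This answers our second question.

**Corollary 20.** *It is decidable whether given patterns $\delta_1,\dots,\delta_k$ are all descriptive of one language over $\Sigma$. This is the case if and only if they are all descriptive of one finite sample over some alphabet. In particular, the answer does not depend on $\Sigma$.*

*Proof.* A pattern $\delta$ that is descriptive of $L$ is descriptive of every language between $L$ and $L(\delta)$. So the patterns compete exactly if each is descriptive of $\bigcap_iL(\delta_i)$. Make them succinct and apply Theorem 19. By Corollary 17, the certifying words in that theorem exist exactly if there is a common sample over some alphabet. ∎

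If the sample must use a prescribed alphabet, the answer can change. For example, $x_1^2x_2^2x_3^2$ is descriptive of $\{a^2b^2c^2\}$, but of no binary sample [18]. This version of the question is decidable too.

**Theorem 21.** *Given $\Sigma$ and patterns $\delta_1,\dots,\delta_k$, it is decidable whether the patterns are all descriptive of one sample over $\Sigma$.*

*Proof.* Assume that the patterns are succinct, and let $M:=\bigcap_iL(\delta_i)$. By Corollary 17, we must decide, for each $\delta=\delta_i$ and each variable $x$ of $\delta$, whether some $w\in M$ certifies $x$.

Let $x$ occur $m$ times in $\delta$. A morphism $\sigma$ marks $x$ exactly if $\sigma(x)$ contains a letter that occurs exactly $m$ times in $\sigma(\delta)$. Hence $w\in M$ certifies $x$ if and only if some $\Gamma\subseteq\Sigma$ has the following two properties:

- Each letter of $\Gamma$ occurs exactly $m$ times in $w$.
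- Whenever $\sigma(\delta)=w$, the word $\sigma(x)$ contains a letter of $\Gamma$.

We treat each $\Gamma$ separately.

Suppose that $|\Sigma\setminus\Gamma|\ge2$. Let $\Phi(w)$ state that $w\in M$ and that each letter of $\Gamma$ occurs at least $m$ times in $w$. Let $\Psi(w)$ state that some letter of $\Gamma$ occurs more than $m$ times in $w$, or that $w=\sigma(\delta)$ for a morphism $\sigma$ such that each letter of $\Gamma$ occurs in some $\sigma(y)$ with $y\ne x$. Both formulas are existential and positive, with constants in $\Gamma$. The words with the two properties are exactly the counterexamples to $\Phi\rightarrow\Psi$, so Theorem 11 applies.

Suppose that $|\Sigma\setminus\Gamma|\le1$. Then $w$ has at most $2m|\Sigma|+1$ runs. Every cut is the end of a run, so the width of $w$ obeys the same bound, and Theorem 7 applies directly. ∎

## 6. Conclusion and Further Directions

The decidability of inclusion for terminal-free E-pattern languages extends to the whole Boolean algebra that they generate. As a consequence, one can decide whether the descriptive patterns of a sample agree on anything beyond the images of its words. Together with Lemma 18, the same methods decide which patterns can compete as descriptive generalisations.

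We have not analysed the complexity of these problems. Our algorithms complement automata over large state sets, and we have no reason to believe that they are optimal.

Two structural problems also remain open. Can one decide whether the superpattern hull of a sample is a finite union of pattern languages? And can one decide whether given patterns form the *complete* list of descriptive patterns of some sample? By Theorem 13 and Proposition 2, the positive instances of both problems are recursively enumerable. What is missing is a bound on the size of the union or of the sample.
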